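\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Analysis of Multi-Armed Bandits With Best-Action Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{multi-armed bandits} with $n$ arms in which, in $k$ of the $T$ rounds, the learner may ask an oracle for the best arm of that round. \citet{bcms} determined the optimal regret up to logarithmic factors: it is $\min\{nT/k,\sqrt{n(T-k)}\}$ when the arms are independent, whereas two correlated arms already force $\Omega(\sqrt{T-k})$. We give short proofs of the three bounds that make up this characterization. The upper bound follows from Wald's identity and Ville's inequality, applied to a greedy rule that uses no confidence intervals and no variance estimates. The two lower bounds follow from a single lemma about coins. The simpler arguments also remove the logarithmic factors and give the optimal dependence on $n$ for correlated arms.
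\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{multi-armed bandit} (MAB) problem, a learner plays one of $n$ arms in each of $T$ rounds, sees the reward of that arm alone, and is compared with the best fixed arm. \emph{Best-action queries}, introduced by \citet{russo}, allow the learner to be told the best arm of the current round before playing, at most $k$ times overall. Under full feedback, \citet{russo} show that the optimal regret then scales as $\min\{T/k,\sqrt T\}$.

\citet{bcms} settle the case of bandit feedback. Their main result has three parts. With \emph{correlated} arms, the regret is $\Omega(\sqrt{T-k})$. With \emph{i.i.d.}\ rewards, regret $\widetilde{\mathcal O}(\min\{nT/k,\sqrt{n(T-k)}\})$ is achievable. Finally, the latter rate is optimal up to logarithms when $k$ is at most a small constant fraction of $T$.

Each part has its own proof. The first couples three continuous distributions through their quantile functions. The second rests on the analysis of UCB-V~\citep{ams}, and hence on empirical Bernstein bounds, followed by an arm-by-arm tradeoff. The third treats two ranges of $k$ separately and bounds the divergence of the oracle's answers through its tie-breaking order. This leads to our question:
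\begin{center}
\emph{How much of this machinery does the characterization need?}
\end{center}

We show that two observations suffice. For the lower bounds, we let the rewards be generated by $n$ coins and note that \emph{a query can be simulated with few tosses}: none in our correlated instances, and at most two on average in our independent ones. The standard argument for finding a biased coin then gives both bounds, with no case distinction and no divergence computation for the oracle.

For the upper bound, we give every arm the same initial credit and play greedily. The credit pays for the pulls of a poor arm, unless the index of the optimal arm falls too low. Such a fall requires low rewards from the optimal arm, and \emph{those are the outcomes on which a query gains}. This comparison does not pass through variances, and it uses no existing regret bound.

Table~\ref{tab:results} lists the resulting bounds, each at least as strong as its counterpart in \citet{bcms}. Since their upper bound is stated for UCB-V, we also recover it for that algorithm in a few lines (Proposition~\ref{prop:ucbv}). Nothing else depends on that proposition.

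\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Setting} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
i.i.d. & $7\min\{nT/k,\sqrt{nm}\}$ (Thm.~\ref{thm:upper})
 & $\Omega(\min\{nT/k,\sqrt{nT}\})$ (Thm.~\ref{thm:iid})\\[2pt]
Correlated, adversarial & $\mathcal O(\min\{m,\sqrt{nm}\})$ (known)
 & $\Omega(\min\{m,\sqrt{nm}\})$ (Thm.~\ref{thm:corr})\\
\bottomrule
\end{tabular}
\caption{Regret bounds, with $m=T-k$. The i.i.d.\ lower bound is for $k\le T/2$ and $n\le T$.}
\label{tab:results}
\end{table}

\subsection{Related Works}

We describe the closest results and the ideas that we borrow.

\paragraph{Queries and probes}
From \citet{bcms} we keep the plan of spending all queries first and subtracting their gain from the regret. We also keep the principles behind their hard instances: a uniformly random winner for correlated arms, and Bernoulli means near one for independent arms. Paying for exploration with the expected maximum of independent rewards goes back to \citet{bhaskara}, whose learner probes a few arms in every round. \citet{guan} obtains rates without logarithms in that model, using different algorithms. The correlated lower bound in that work, like ours, combines an uninformative winner with a vanishing perturbation. Instances in which one arm is optimal in every round appear in \citet{gl}.

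\paragraph{Greedy rules with a bonus}
Bonuses inversely proportional to the number of pulls are studied by \citet{ck} and \citet{szz}, and \citet{zlw} give finite-horizon bounds for regularized greedy rules. We therefore claim no novelty for the form of our index. Conditioning on the lowest index ever taken by the optimal arm is a device from the analysis of MOSS \citep{ab}, as presented in \citet[Chapter~9]{ls}. Our tail bound is an instance of Lundberg's argument in ruin theory. What we add is the direct comparison of this lowest index with the gain of a query.

\paragraph{Bandit lower bounds}
Lemma~\ref{lem:coins} is the averaging argument of \citet{acfs}, with coin tosses counted in place of pulls. We include its proof.

\section{The Model and the Gain of a Query}\label{sec:model}

There are $n\ge2$ arms, $T$ rounds, and a budget $k\in[T]:=\{1,\dots,T\}$. We write $m:=T-k$ and $x_+:=\max\{x,0\}$. The reward vectors $(X_{t,1},\dots,X_{t,n})$, $t\in[T]$, are independent copies of a vector $(X_1,\dots,X_n)\in[0,1]^n$, whose law is the \emph{instance}. Its coordinates are independent in the \emph{i.i.d.}\ setting and arbitrary in the \emph{correlated} one.

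In round $t$, the learner either \emph{pulls} an arm $I_t$ of its choice or issues a \emph{query}, in which case it plays an arm $I_t\in\arg\max_iX_{t,i}$ named by the oracle. Either way, it observes $(I_t,X_{t,I_t})$. At most $k$ queries are allowed. Our results hold however the oracle breaks ties.

Let $\mu_i:=\E[X_i]$, let $i^\star$ be an arm with the largest mean $\mu^\star$, and let $\Delta_i:=\mu^\star-\mu_i$. The \emph{regret} of a possibly randomized algorithm $\A$ and the \emph{gain} of a query are
\[
R_{T,k}(\A):=T\mu^\star-\E\Big[\sum_{t\in[T]}X_{t,I_t}\Big],
\qquad
G:=\E\Big[\max_{i\in[n]}X_i\Big]-\mu^\star\in[0,1].
\]
We may assume that $\A$ issues exactly $k$ queries. Indeed, forcing it to query once the unused budget equals the number of remaining rounds never lowers its reward. Let $N_i$ count the pulls of arm $i$, queries excluded, so that $\sum_iN_i=m$. The learner's decision in a round is independent of the rewards of that round, and therefore
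\begin{equation}\label{eq:regret}
R_{T,k}(\A)=\sum_{i\in[n]}\Delta_i\,\E[N_i]-kG.
\end{equation}

\section{When Queries Reveal Nothing: The Correlated Setting}\label{sec:corr}

We begin with the tool behind both lower bounds. Fix $q\in(0,1/2]$ and $\delta\in(0,1/4]$, and take $n$ coins. Under $\Prob_0$, each coin shows $1$ with probability $1-q-\delta$, and $0$ otherwise. Under $\Prob_j$, for $j\in[n]$, this probability is raised to $1-q$ for coin $j$ alone.

A \emph{simulator} for instances $\nu_1,\dots,\nu_n$ is a randomized procedure that may toss the coins but is not told $j$. It answers a pull with at most one toss and a query with at most $n$ tosses. Under $\Prob_j$, its answer must have the law of the corresponding observation in $\nu_j$. It has \emph{cost} $r$ if, under $\Prob_0$, a query takes at most $r$ tosses in expectation.

\begin{lemma}\label{lem:coins}
Suppose that, in each $\nu_j$, the mean of arm $j$ exceeds all other means by at least $\delta/3$. Suppose also that there is a simulator of cost $r$, where $16(m+rk)\delta^2\le nq$. Then, for every algorithm $\A$, some $\nu_j$ satisfies
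\[
R_{T,k}(\A)\ge\frac{m\delta}{12}-kG.
\]
\end{lemma}

Correlation allows both $r=0$ and $G\approx0$: in each round, a random arm copies the optimal arm and receives a tiny bonus $\varepsilon\in(0,1/3]$. Formally, draw $U\sim\mathrm{Unif}[0,1]$ and $V\sim\mathrm{Unif}[n]$ independently, and define $\nu_j$ by
\begin{equation}\label{eq:corr}
X_i:=(1-\varepsilon)Y_i+\varepsilon\,\I\{i=V\},
\qquad
Y_i:=\begin{cases}
\I\{U\le1/2\}&\text{if } i\in\{j,V\},\\
\I\{U\le1/2-\delta\}&\text{otherwise.}
\end{cases}
\end{equation}
The oracle always names $V$, which says nothing about $j$ and beats arm $j$ by at most $\varepsilon$. This yields the following bound, proved together with the lemma in Appendix~\ref{app:corr}.

\begin{theorem}\label{thm:corr}
For all $n\ge2$ and $k\in[T-1]$, and every algorithm $\A$, there is a correlated instance with $n$ arms on which
\[
R_{T,k}(\A)\ge\frac1{100}\min\big\{T-k,\sqrt{n(T-k)}\big\}\ge\frac{\sqrt{T-k}}{100}.
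\]
\end{theorem}

The bound carries over to adversarial rewards, which include correlated ones. It is tight: a query has nonpositive regret against every arm, and the other $m$ rounds can be played with regret $\mathcal O(\min\{m,\sqrt{nm}\})$ \citep{ab}.

\section{When Queries Pay for Exploration: The i.i.d.\ Setting}\label{sec:iid}

From now on the arms are independent. We proceed as follows:
\begin{itemize}
\item Section~\ref{sec:short} compares the gain of a query with the shortfall of the optimal arm.
\item Section~\ref{sec:alg} describes the algorithm.
\item Section~\ref{sec:bound} bounds its regret.
\item Section~\ref{sec:lower} shows that the bound is optimal up to a constant factor.
\end{itemize}

\subsection{The Gain of a Query and Its Relation to Shortfall}\label{sec:short}

The \emph{shortfall} of the optimal arm below a level $c$ is
\[
g(c):=\E[(c-X_{i^\star})_+].
\]
This function is nondecreasing and $1$-Lipschitz. For $i\ne i^\star$, independence and Jensen's inequality give $g(\mu_i)\le\E[(X_i-X_{i^\star})_+]=\E[\max\{X_i,X_{i^\star}\}]-\mu^\star\le G$. Hence
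\begin{equation}\label{eq:short}
g(c)\le G+(c-\mu_i)_+\qquad\text{for all $c$ and all $i\ne i^\star$.}
\end{equation}

\subsection{A Greedy Regret Minimizer}\label{sec:alg}

Let $S_i(s)$ be the total reward from the first $s$ pulls of arm $i$. Algorithm~\ref{alg:greedy} adds a fixed credit $b+1$ to this total and pulls the arm with the best resulting average. Ties go to the smallest label.

\begin{algorithm}[ht]
\caption{Greedy With Initial Credit and Best-Action Queries}\label{alg:greedy}
\begin{algorithmic}[1]
\Require Number of arms $n$, horizon $T$, budget $k\in[T]$
\State $b\gets\min\{T/k,\sqrt{(T-k)/n}\}$
\State Query in rounds $1,\dots,k$ and discard the observations
\For{$t=k+1,\dots,T$}
\State Give an arm $i$ pulled $s$ times so far the \emph{index} $(S_i(s)+b+1)/s$, or $+\infty$ if $s=0$
\State Pull the arm with the largest index
\EndFor
\end{algorithmic}
\end{algorithm}

We will see that the credits cost $\mathcal O(nb)$ in total, while underestimating the optimal arm costs a further $G/b$ per round. For $b=T/k$, the queries repay the second cost in full.

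\subsection{The Regret Bound}\label{sec:bound}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

\begin{theorem}\label{thm:upper}
For every $k\in[T]$ and every i.i.d.\ instance, Algorithm~\ref{alg:greedy} satisfies
\[
R_{T,k}(\A)\le7\min\Big\{\frac{nT}{k},\sqrt{n(T-k)}\Big\}.
\]
\end{theorem}

\begin{proof}
The claimed bound equals $7nb$. If $b<1$, then $b=\sqrt{m/n}$ and $R_{T,k}(\A)\le m=nb^2\le nb$. So let $b\ge1$.

Draw in advance an infinite i.i.d.\ sequence of rewards for each arm, independently across arms, and let the $s$-th pull of an arm return the $s$-th entry of its sequence. Define
\[
L:=\inf_{s\ge1}\frac{S_{i^\star}(s)+b+1}{s}\in[0,1],
\qquad
W:=\min\{w\ge0: L+w\,g(L)\ge\mu^\star\},
\]
where $\min\emptyset=\infty$. Thus the index of $i^\star$ is never below $L$, and $W$ is a function of $L$.

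\emph{Step 1: the other arms.} Fix $i\ne i^\star$. If arm $i$ is ever pulled, its index just before its last pull is at least $L$, so $S_i(N_i-1)+b+1\ge(N_i-1)L$. Hence $N_iL-S_i(N_i)\le b+2$, which also holds when $N_i=0$. The $s$-th reward of arm $i$ is independent of the pair $(L,\I\{N_i\ge s\})$. Summing over $s\le m$ gives Wald's identity $\E[S_i(N_i)\mid L]=\mu_i\E[N_i\mid L]$. Therefore
\begin{equation}\label{eq:wald}
(L-\mu_i)_+\,\E[N_i\mid L]\le b+2.
\end{equation}

\emph{Step 2: the optimal arm.} Fix $w>0$. By continuity, some $c\in[0,\mu^\star]$ satisfies $c+w\,g(c)=\mu^\star$. For $y\in[-1,1]$ we have
\[
(1+w)^y\le1+\frac{w}{1+w}\,(y+w\,y_+),
\]
since the left side is convex and the right side interpolates it linearly between $-1$, $0$ and $1$. At $y=c-X_{i^\star}$, the right side has expectation $1$ by the choice of $c$. Thus $(1+w)^{sc-S_{i^\star}(s)}$, $s\ge0$, is a supermartingale. If $W>w$, then $L<c$, so $sc-S_{i^\star}(s)>b+1$ for some $s$. Ville's inequality gives $\Prob(W>w)\le(1+w)^{-b-1}$, and integrating over $w$ yields
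\begin{equation}\label{eq:ville}
\E[W]\le1/b.
\end{equation}

\emph{Step 3: summing up.} By the definition of $W$ and Equation~\eqref{eq:short}, for every $i\ne i^\star$, almost surely,
\[
\Delta_i\le L-\mu_i+W g(L)\le(1+W)(L-\mu_i)_++WG.
\]
Multiply by $N_i$, sum over $i\ne i^\star$, and take expectations, conditioning first on $L$. Equations~\eqref{eq:regret}, \eqref{eq:wald} and~\eqref{eq:ville} give
\[
R_{T,k}(\A)\le n(b+2)\Big(1+\frac1b\Big)+\frac{mG}{b}-kG\le6nb+\Big(\frac mb-k\Big)G.
\]
The last term is nonpositive if $b=T/k$, and at most $m/b=nb$ if $b=\sqrt{m/n}$.
\end{proof}

Theorem~\ref{thm:upper} improves on the rate of \citet{bcms}. The guarantee for their own algorithm also has a short proof, given in Appendix~\ref{app:ucbv}.

\begin{proposition}\label{prop:ucbv}
Let $T\ge2$, and let $\A$ query in the first $k$ rounds and then run UCB-V from scratch. On every i.i.d.\ instance,
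\[
R_{T,k}(\A)\le\mathcal O\Big(\min\Big\{\frac{nT\log T}{k},\sqrt{n(T-k)\log T}\Big\}\Big).
\]
\end{proposition}

\subsection{A Lower Bound of the Same Order}\label{sec:lower}

We return to the coins of Section~\ref{sec:corr}, and now use them directly as the arms. Let $Y_1,\dots,Y_n$ be independent tosses of the $n$ coins under $\Prob_j$, and define $\nu_j$ by
\begin{equation}\label{eq:iid}
X_i:=(1-\varepsilon)Y_i+\varepsilon/i,\qquad 0<\varepsilon\le\delta/3.
\end{equation}
The term $\varepsilon/i$ only serves to exclude ties. A query can be answered by tossing the coins in order until one shows $1$, so it is worth at most two tosses on average. The pulls then lose order $\sqrt{nTq}$, while the queries gain at most about $kq$. Optimizing over $q$ gives the next result, proved in Appendix~\ref{app:iidlower}.

\begin{theorem}\label{thm:iid}
For all $2\le n\le T$ and $1\le k\le T/2$, and every algorithm $\A$, there is an i.i.d.\ instance with $n$ arms on which
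\[
R_{T,k}(\A)\ge10^{-5}\min\Big\{\frac{nT}{k},\sqrt{nT}\Big\}.
\]
\end{theorem}

\citet{bcms} assume $k\le T/C$ for an absolute constant $C$, equal to $100$ in their proof. A restriction on $n$ is implicit in their statement, since the regret vanishes for $n=1$ and never exceeds $T$. For $n>T$, padding the case $n=T$ with arms that always pay zero gives the optimal order $\Omega(T)$.

\appendix

\section{Proofs Omitted From Section~\ref{sec:corr}}\label{app:corr}

We use three textbook facts \citep[Chapters~14 and~15]{ls}.
\begin{itemize}
\item Bernoulli laws with means $p$ and $p'$ have divergence $d(p,p')\le(p-p')^2/(p'(1-p'))$.
\item \emph{Chain rule.} Suppose a randomized procedure makes a bounded number of adaptively chosen tosses. Let $P$ and $P'$ be the laws of its run when one coin has mean $p$ and $p'$, respectively, all else being equal. Then $\KL(P\|P')$ is $d(p,p')$ times the expected number of tosses of that coin under $P$.
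\item \emph{Pinsker's inequality.} If $0\le N\le m$, then $\E_{P'}[N]\le\E_P[N]+m\sqrt{\KL(P\|P')/2}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Run $\A$ against the simulator, with fresh randomness in each round. Under $\Prob_j$, this reproduces a run on $\nu_j$. Let $\tau_j$ be the expected number of tosses of coin $j$ under $\Prob_0$, so that $\sum_j\tau_j\le m+rk$. The chain rule gives
\[
\KL(\Prob_0\|\Prob_j)=\tau_j\,d(1-q-\delta,1-q)\le2\tau_j\delta^2/q.
\]
By Pinsker's inequality and the concavity of the square root,
\[
\frac1n\sum_{j\in[n]}\E_j[N_j]
\le\frac1n\sum_{j\in[n]}\Big(\E_0[N_j]+m\delta\sqrt{\tau_j/q}\Big)
\le\frac mn+m\delta\sqrt{\frac{m+rk}{nq}}
\le\frac m2+\frac m4.
\]
So, on some $\nu_j$, the arms other than $j$ receive at least $m/4$ pulls in expectation. Each has gap at least $\delta/3$, and Equation~\eqref{eq:regret} gives the claim.
\end{proof}

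\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Take the instances in Equation~\eqref{eq:corr}, with $q:=1/2$ and $\delta:=\frac16\min\{1,\sqrt{n/m}\}$. In $\nu_j$, every arm $i\ne j$ has gap $(1-\varepsilon)(1-1/n)\delta\ge\delta/3$. The unique best arm of a round is $V$, and $G=\E[X_V-X_j]\le\varepsilon$.

The simulator draws $V$ and an independent fair bit $Y_V$ by itself, which answers a query without any toss. If arm $i$ is pulled, it takes $Y_i$ to be that bit when $i=V$, and a toss of coin $i$ otherwise. Its cost is $r=0$, and $16m\delta^2\le4n/9\le nq$. By Lemma~\ref{lem:coins}, some $\nu_j$ has
\[
R_{T,k}(\A)\ge\frac1{72}\min\{m,\sqrt{nm}\}-k\varepsilon.
\]
It remains to take $\varepsilon$ small enough.
\end{proof}

\section{Proofs Omitted From Section~\ref{sec:iid}}

\subsection{Lower Bound}\label{app:iidlower}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Take the instances in Equation~\eqref{eq:iid}, with
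\[
\sqrt q:=\frac1{240}\min\Big\{1,\frac{\sqrt{nT}}{k}\Big\},
\qquad
\delta:=\frac15\sqrt{\frac{nq}{T}}.
\]
Both $q$ and $\delta$ are at most $1/4$, since $n\le T$. In $\nu_j$, every arm $i\ne j$ has gap at least $(1-\varepsilon)\delta-\varepsilon\ge\delta/3$, and $G\le1-\mu_j\le q+\varepsilon$.

The simulator answers a pull of arm $i$ by tossing coin $i$. The unique best arm of a round is the first $i$ with $Y_i=1$, or arm $1$ if there is none. So it answers a query by tossing coins $1,\dots,n$ in order and stopping at the first $1$. Each toss shows $1$ with probability at least $1/2$, so it has cost $r=2$. Moreover, $16(m+2k)\delta^2\le24T\delta^2\le nq$.

We apply Lemma~\ref{lem:coins}, and then use $m\ge T/2$ and $k\sqrt q\le\sqrt{nT}/240$. On some $\nu_j$,
\[
R_{T,k}(\A)\ge\frac{\sqrt{nTq}}{120}-kq-k\varepsilon
\ge\frac{\sqrt{nTq}}{240}-k\varepsilon
=\frac1{57600}\min\Big\{\sqrt{nT},\frac{nT}k\Big\}-k\varepsilon.
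\]
Again, a small enough $\varepsilon$ gives the claim.
\end{proof}

\subsection{The Bound for UCB-V}\label{app:ucbv}

Here, and only here, we use the guarantee of \citet{ams} on which \citet{bcms} rely. There is an absolute constant $C\ge1$ such that, over $m\ge2$ rounds with rewards in $[0,1]$, UCB-V satisfies $\Delta_i\E[N_i]\le C(\mathrm{Var}(X_i)/\Delta_i+1)\log m$ whenever $\Delta_i>0$.

\begin{proof}[Proof of Proposition~\ref{prop:ucbv}]
Let $\Lambda:=2Cn\log T\ge1$. We may assume $m>\Lambda$, since otherwise $R_{T,k}(\A)\le m$ suffices. For $i\ne i^\star$, independence gives, as in \citet{bcms},
\[
\mathrm{Var}(X_i)\le\E[(X_i-X_{i^\star})^2]\le\E|X_i-X_{i^\star}|
=\Delta_i+2\E[(X_i-X_{i^\star})_+]\le\Delta_i+2G.
\]
Fix $x>0$. In Equation~\eqref{eq:regret}, each arm with $\Delta_i>x$ thus contributes at most $(1+G/x)\Lambda/n$, and the other arms contribute at most $mx$ together. Hence
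\[
R_{T,k}(\A)\le mx+\Lambda+(\Lambda/x-k)\,G.
\]
The right side equals $\Lambda T/k$ at $x=\Lambda/k$, and is at most $3\sqrt{\Lambda m}$ at $x=\sqrt{\Lambda/m}$.
\end{proof}

\end{document}
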